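\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Observation}{Observation}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}

\title{Exact Recovery by Greedy Self-Dictionary Pursuit in Noise:\\
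One Convexity Inequality is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Fu, Ma, Chan and Bioucas-Dias on hyperspectral unmixing. The theorem says that, when the noise is small, greedy self-dictionary pursuit returns exactly one pure pixel of each endmember, without being told how many endmembers there are. Its original proof rests on the Gillis--Vavasis robustness theorem for the successive projection algorithm. We give a short, self-contained proof. The idea is to write every pixel in terms of the measured pure pixels instead of the true endmembers. One application of Jensen's inequality to a non-negative quadratic form then shows that each selected pixel is both pure and new. The proof covers both stopping rules and the whole range of the stopping tolerance, and it allows more noise than the original theorem.
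\end{abstract}

\section{Introduction}

In hyperspectral unmixing (HU), each pixel of an image is a mixture of a few material spectra, called endmembers, and the task is to recover these spectra. When every material appears unmixed somewhere in the scene, it is enough to locate those pure pixels. The same problem is known in machine learning as separable non-negative matrix factorization; see \cite{Ma2014} for an overview.

Self-dictionary sparse regression \cite{Esser2012,Elhamifar2012} searches for the fewest pixels that explain all the others, and so it also estimates the number of endmembers. Fu, Ma, Chan and Bioucas-Dias \cite{Fu2015} proposed a greedy solver, self-dictionary simultaneous orthogonal matching pursuit (SD-SOMP), whose $\ell_\infty$ version makes the same choices as the successive projection algorithm (SPA) \cite{MC01}. Their main result \cite[Theorems~3 and~4]{Fu2015} is that, under bounded noise, this algorithm selects one pure pixel per endmember and then stops.

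Most of the work behind that result lies in a theorem that it imports, namely the error bound for SPA of Gillis and Vavasis \cite[Theorem~3]{GV}. The proof of this bound maximizes a strongly convex function over a truncated simplex, where five types of vertices must be examined. It then derives a one-step perturbation theorem and runs an induction, which has to control both the residuals of the endmembers already found and the conditioning of the others. Fu \emph{et al.} convert the resulting spectral error into an abundance error, and finally into exact recovery. Other analyses of greedy pure pixel search use a volume argument \cite{Arora2013} or construct neighborhoods of the vertices \cite{Jin2024,BG} (see \cite{BG} for a correction to the statement in \cite{Jin2024}). They too aim at approximate recovery of the true endmembers.

Here we prove exact recovery directly. The proof has two ingredients.
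\begin{enumerate}
\item We take the \emph{measured} pure pixels as the vertices of the reference simplex. This only doubles the noise. In return, the vertices already selected are projected exactly to zero, and no error is carried from one iteration to the next.
\item We observe that the squared residual norm, as a function of the abundances, remains convex after a multiple of the squares of the \emph{unselected} abundances is subtracted. Jensen's inequality then excludes mixed pixels and repeated endmembers together, with no case analysis.
\end{enumerate}

The closest earlier argument is that of \cite{GV}, to which we owe the plan of combining strong convexity with a singular value perturbation bound in an induction. The link with SPA and the triangle-inequality estimates for the stopping rules are from \cite{Fu2015}; one of these estimates is put to a new use here, in the selection step. Everything we need is proved below.

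\section{Background}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the $\ell_1$ and $\ell_\infty$ norms, $\be_i$ for the $i$th unit vector, and $\one$ for the all-one vector. The unit simplex is $\Delta_k=\{\bc\in\mathbb{R}^k : \bc\ge\mathbf{0},\ \one^T\bc=1\}$. For a matrix $\bB$ with columns $\bb_i$, the submatrix $\bB_\Lambda$ keeps the columns indexed by $\Lambda$, and $\bB_{1:k}$ keeps the first $k$. The orthogonal projector onto the orthogonal complement of the range of $\bB$ is $\bP^\perp_{\bB}$; it is the identity if $\bB$ has no columns.

\subsection{Problem Setup}

The data matrix $\bX=[\,\bx[1],\ldots,\bx[L]\,]$ follows the linear mixing model
\[
\bx[n]=\bA\bs[n]+\bv[n],\qquad \bs[n]\in\Delta_N,\qquad n=1,\ldots,L.
\]
The endmember matrix $\bA=[\,\ba_1,\ldots,\ba_N\,]\in\mathbb{R}^{M\times N}$ has full column rank, $\bs[n]$ is the abundance vector, and $\bv[n]$ is noise. The algorithm does not know $N$.

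\begin{Def}
Pixel $n$ is a \emph{pure pixel} of endmember $i$ if $\bs[n]=\be_i$. An index set is \emph{complete} if it consists of exactly one pure pixel of each endmember.
\end{Def}

\begin{Assumption}\label{as:1}
Every endmember has at least one pure pixel, and $\|\bv[n]\|\le\epsilon$ for all $n$.
\end{Assumption}

The recovery conditions involve the three quantities
\[
\sigma=\sigma_{\min}(\bA),\qquad K=\max_i\|\ba_i\|,\qquad
d(\bS)=\min_{i,n\,:\ \bs[n]\ne\be_i}\|\be_i-\bs[n]\|_1 ,
\]
where $\sigma_{\min}$ is the smallest singular value and an empty minimum is $+\infty$. Note that $0<\sigma\le K$, and that $\|\be_i-\bs[n]\|_1<d(\bS)$ forces $\bs[n]=\be_i$.

\subsection{Greedy Self-Dictionary Pursuit}

The $\ell_\infty$ SD-SOMP algorithm \cite{Fu2015} starts from $\Lambda_0=\varnothing$. For $k=1,2,\ldots$, it selects
\begin{equation}\label{eq:greedy}
\hat n_k\in\arg\max_{n}\ \big\|(\bP^\perp_{\bX_{\Lambda_{k-1}}}\bX)^T\bx[n]\big\|_\infty,
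\qquad \Lambda_k=\Lambda_{k-1}\cup\{\hat n_k\},
\end{equation}
with ties broken arbitrarily. It outputs the first $\Lambda_k$ that meets a stopping rule. Given a tolerance $\delta\ge0$, either of the following rules may be used.

\medskip\noindent
\fbox{\parbox{.97\linewidth}{
\textbf{Stopping Rule 1:} There is a matrix $\bC$ with columns $\bc_1,\ldots,\bc_L\in\Delta_L$, whose nonzero rows are exactly those indexed by $\Lambda_k$, such that $\|\bx[n]-\bX\bc_n\|\le\delta$ for all $n$.

\smallskip
\textbf{Stopping Rule 2:} The next selection satisfies $\|\bx[\hat n_{k+1}]-\bX_{\Lambda_k}\bc\|\le\delta$ for some $\bc\in\Delta_k$.
}}
\medskip

The only property of \eqref{eq:greedy} that we need is the link with SPA found in \cite{Fu2015}. It is verified in Appendix~\ref{app:lem}.

\begin{Observation}\label{obs:spa}
The index $\hat n_k$ maximizes $\|\bP^\perp_{\bX_{\Lambda_{k-1}}}\bx[n]\|$ over $n$.
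\end{Observation}

\section{Exact Recovery in the Noisy Case}

\subsection{A Selection Inequality}

Consider a simplex with vertices $\bb_1,\ldots,\bb_N$, and project out the first $k$ of them. Suppose that a point lies near the simplex and that its residual is at least as long as that of every vertex. The next lemma says that its abundances must concentrate on one of the remaining vertices.

\begin{Lemma}\label{lem:sel}
Let $\bB\in\mathbb{R}^{M\times N}$ and $\tau>0$ satisfy $\|\bB\bz\|\ge\tau\|\bz\|$ for all $\bz$. Let $\bP=\bP^\perp_{\bB_{1:k}}$, where $0\le k<N$, and let $\bx$ be a vector with $\rho:=\|\bP\bx\|\ge\max_i\|\bP\bb_i\|$. Then $\rho\ge\tau$, and for every $\bs\in\Delta_N$ there is an index $j>k$ with
\[
\|\be_j-\bs\|_1\le\frac{4\rho}{\tau^2}\,\|\bP(\bx-\bB\bs)\|.
\]
\end{Lemma}

The proof, in Appendix~\ref{app:lem}, applies Jensen's inequality to $\|\bP\bB\bz\|^2-\tau^2\sum_{i>k}z_i^2$.

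\subsection{The Recovery Theorem}

Choosing measured pure pixels as the columns of $\bB$ gives the main result, which is proved in Appendix~\ref{app:thm}.

\begin{Theorem}\label{thm:main}
Let Assumption~\ref{as:1} hold with
\begin{equation}\label{eq:ours}
\epsilon<\min\left\{\frac{\sigma}{4\sqrt N},\ \frac{\sigma^2\,d(\bS)}{18K}\right\},
\end{equation}
and let $\delta\in[2\epsilon,\sigma-2\epsilon)$. Then $\ell_\infty$ SD-SOMP, with either stopping rule, stops after exactly $N$ iterations and outputs a complete index set.
\end{Theorem}

Theorem~\ref{thm:main} contains Theorems~3 and~4 of \cite{Fu2015}. Those theorems draw the same conclusion, for the same range of $\delta$, from the hypothesis
\begin{equation}\label{eq:theirs}
\epsilon<\frac{\sigma\cdot\min\{1,d(\bS)\}}{4\sqrt N\,\eta(\bA)}.
\end{equation}
Here $\eta(\bA)=1+80K^2/\sigma^2$ is the constant of \cite[Theorem~3]{GV}, quoted in \cite{Fu2015} as $\mathcal{O}(K^2/\sigma^2)$. Since $\eta(\bA)\ge4.5K/\sigma\ge1$, condition \eqref{eq:theirs} implies \eqref{eq:ours}.

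We add two remarks. Neither is needed for the proof of Theorem~\ref{thm:main}.

\begin{Remark}
Each of the two terms in \eqref{eq:ours} is necessary up to a constant factor.

For the first, let $N\ge2$ and $\bA=\bI_N$. Take the noisy pure pixels $\be_i-\one/N$, $i=1,\ldots,N$, and the noiseless mixed pixel $\one/N$. Then $K=\sigma=1$, $d(\bS)\ge1$ and $\epsilon=\sigma/\sqrt N$. Any $N-1$ of the pure pixels span the hyperplane orthogonal to $\one$. Once they are selected, only the mixed pixel has a nonzero residual, so recovery fails.

For the second, fix $K\ge\sigma>0$ and $0<d\le1$, and let $\ba_1,\ba_2=(\sqrt{K^2-\sigma^2/2},\,\pm\sigma/\sqrt2)^T$. Take one pure pixel of each endmember and a mixed pixel with $\bs=(1-d/2,\,d/2)^T$, so that $d(\bS)=d$. Put $\epsilon=\sigma^2d/(2K)$. Then $K\|\bA\bs\|\ge\|\bA\bs\|^2>K^2-\sigma^2d$, that is, $\|\bA\bs\|>K-2\epsilon$. If the noise shortens the pure pixels by $\epsilon$ and lengthens the mixed pixel by $\epsilon$, the mixed pixel is selected first.
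\end{Remark}

\begin{Remark}
Lemma~\ref{lem:sel} is also useful when $d(\bS)$ is too small for exact recovery. With one more estimate, given in Appendix~\ref{app:prop}, it yields the following.

\begin{Proposition}\label{prop:approx}
Let Assumption~\ref{as:1} hold with $4\sqrt N\,(1+27K/\sigma)\,\epsilon\le\sigma$, and run \eqref{eq:greedy} for $N$ iterations. After a relabeling of the endmembers, we have, for $i=1,\ldots,N$,
\[
\|\be_i-\bs[\hat n_i]\|_1\le\frac{27K\epsilon}{\sigma^2},
\qquad
\|\ba_i-\bx[\hat n_i]\|\le\Big(1+\frac{27K^2}{\sigma^2}\Big)\epsilon .
\]
\end{Proposition}

This implies the form of the Gillis--Vavasis theorem used in \cite[Fact~1]{Fu2015}, and it admits a noise level that is larger by a factor of order $K/\sigma$. Barbarino and Gillis \cite{BG} allow noise of order $\sigma^2/K$, with a smaller error, for the first iteration and for $N=2$. They also show that the error factor $K^2/\sigma^2$ cannot be improved for $N\ge3$. The theorem in \cite{GV} covers, in addition, other selection functions and abundances with sum less than one, which we do not consider.
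\end{Remark}

\section{Conclusion}

We have given an elementary proof that greedy self-dictionary pursuit identifies the pure pixels and the number of endmembers under bounded noise. Once the data are expressed through the measured pure pixels, the selection step needs only the convexity of one quadratic form, and the stopping rules need only the triangle inequality.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Observation~\ref{obs:spa} and Lemma~\ref{lem:sel}}\label{app:lem}

For Observation~\ref{obs:spa}, let $\mathbf{r}_n=\bP^\perp_{\bX_{\Lambda_{k-1}}}\bx[n]$. The objective in \eqref{eq:greedy} is $\max_m|\mathbf{r}_m^T\mathbf{r}_n|$, which lies between $\|\mathbf{r}_n\|^2$ and $\|\mathbf{r}_n\|\max_m\|\mathbf{r}_m\|$. It is therefore largest exactly when $\|\mathbf{r}_n\|$ is. \qed

\medskip
For Lemma~\ref{lem:sel}, consider the quadratic form
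\[
q(\bz)=\|\bP\bB\bz\|^2-\tau^2\sum_{i>k}z_i^2,\qquad\bz\in\mathbb{R}^N .
\]
Applying $\bP$ subtracts a combination of $\bb_1,\ldots,\bb_k$, so $\bP\bB\bz=\bB\bz'$ for some $\bz'$ with $z_i'=z_i$ for all $i>k$. Since $\|\bB\bz'\|\ge\tau\|\bz'\|$, the form $q$ is non-negative, and hence convex.

For $i>k$ we have $0\le q(\be_i)\le\rho^2-\tau^2$; in particular $\rho\ge\tau$. For $i\le k$ we have $q(\be_i)=0$. Jensen's inequality thus gives $q(\bs)\le\rho^2-\tau^2$.

Let $s_j$ be the largest of $s_{k+1},\ldots,s_N$, so that $\sum_{i>k}s_i^2\le s_j$. Put $\gamma=\|\bP(\bx-\bB\bs)\|$, so that $\|\bP\bB\bs\|\ge|\rho-\gamma|$. Then
\[
\rho^2-2\rho\gamma\ \le\ \|\bP\bB\bs\|^2\ =\ q(\bs)+\tau^2\sum_{i>k}s_i^2\ \le\ \rho^2-\tau^2(1-s_j).
\]
Therefore $\|\be_j-\bs\|_1=2(1-s_j)\le4\rho\gamma/\tau^2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\noindent\emph{Step 1: Change of vertices.}
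Let $\bB$ be any matrix whose $i$th column is a measured pure pixel of endmember $i$, for $i=1,\ldots,N$. Since $\|\bb_i-\ba_i\|\le\epsilon$, we have $\|(\bB-\bA)\bz\|\le\epsilon\|\bz\|_1$. Hence, for all $n$ and $\bz$,
\begin{equation}\label{eq:B}
\|\bx[n]-\bB\bs[n]\|\le2\epsilon,
\qquad
\|\bB\bz\|\ge(\sigma-\sqrt N\epsilon)\|\bz\|\ge\tfrac34\sigma\|\bz\|.
\end{equation}

\noindent\emph{Step 2: Selection.}
Let $0\le k<N$, and suppose that $\hat n_1,\ldots,\hat n_k$ are pure pixels of distinct endmembers, which we label $1,\ldots,k$. Choose $\bB$ in Step~1 with these pixels as its first $k$ columns. All columns of $\bB$ are pixels, so by Observation~\ref{obs:spa}, Lemma~\ref{lem:sel} applies to $\bx=\bx[\hat n_{k+1}]$, with $\tau=\frac34\sigma$ and $\rho\le\|\bx\|\le K+\epsilon\le\frac54K$. By \eqref{eq:B} and \eqref{eq:ours}, some $j>k$ satisfies
\[
\|\be_j-\bs[\hat n_{k+1}]\|_1\le\frac{5K}{(3\sigma/4)^2}\cdot2\epsilon\le\frac{18K\epsilon}{\sigma^2}<d(\bS).
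\]
So $\hat n_{k+1}$ is a pure pixel of a new endmember. By induction $\Lambda_N$ is complete, and we may label the endmembers so that $\bs[\hat n_i]=\be_i$ for $i=1,\ldots,N$.

\medskip
\noindent\emph{Step 3: Stopping.}
For $1\le k<N$ and every $\bc\in\Delta_k$,
\[
\|\bx[\hat n_{k+1}]-\bX_{\Lambda_k}\bc\|
\ge\Big\|\bA\Big(\be_{k+1}-\sum_{i\le k}c_i\be_i\Big)\Big\|-2\epsilon
\ge\sigma-2\epsilon>\delta,
\]
so neither rule is met. For $k=N$, \eqref{eq:B} with $\bB=\bX_{\Lambda_N}$ gives $\|\bx[n]-\bX_{\Lambda_N}\bs[n]\|\le2\epsilon\le\delta$ for all $n$. Thus Rule~2 is met. So is Rule~1: place the nonzero vector $(s_i[1],\ldots,s_i[L])$ in row $\hat n_i$ of $\bC$, for each $i$, and set the other rows to zero. \qed

\subsection{Proof of Proposition~\ref{prop:approx}}\label{app:prop}

Put $\theta=27K\epsilon/\sigma^2$. The hypothesis reads $\sqrt N(\sigma\theta+\epsilon)\le\sigma/4$, so $\theta\le1/4$ and $\epsilon\le\sigma/4$. Let $0\le k<N$, and suppose that $\|\be_i-\bs[\hat n_i]\|_1\le\theta$ for $i\le k$. Take $\bb_i=\bx[\hat n_i]$ for $i\le k$, and let $\bb_i$ be a measured pure pixel of endmember $i$ for $i>k$. Write $\bB=\bA\bT+\bV$, where $\bT$ and $\bV$ hold the abundances and the noise of these pixels. The columns of $\bT-\bI$ and $\bV$ have norms at most $\theta$ and $\epsilon$, so
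\[
\|\bB\bz\|\ge\big(\sigma(1-\sqrt N\theta)-\sqrt N\epsilon\big)\|\bz\|\ge\tfrac34\sigma\|\bz\|.
\]
As before, Lemma~\ref{lem:sel} applies to $\bx=\bx[\hat n_{k+1}]$ and $\bs=\bs[\hat n_{k+1}]$, with $\tau=\frac34\sigma$. Moreover, $3\epsilon\le\tau\le\rho\le\frac54K$.

It remains to bound $\gamma=\|\bP(\bx-\bB\bs)\|$. Let $u=\sum_{i\le k}s_i$. From $\rho\le\|\bP\bB\bs\|+\gamma\le(1-u)\rho+\gamma$ we get $u\rho\le\gamma$. Each $\ba_i$ is within $\epsilon$ of a pixel, so $\|\bP\ba_i\|\le\rho+\epsilon\le\frac43\rho$. Since $\|(\bI-\bT)\bs\|_1\le u\theta\le u/4$,
\[
\gamma\le\|\bP\bA(\bI-\bT)\bs\|+2\epsilon\le\tfrac13u\rho+2\epsilon\le\tfrac13\gamma+2\epsilon .
\]
Hence $\gamma\le3\epsilon$, and Lemma~\ref{lem:sel} gives $\|\be_j-\bs\|_1\le\frac{80}{3}K\epsilon/\sigma^2\le\theta$ for some $j>k$. Relabeling $j$ as $k+1$ completes the induction. Finally, $\|\ba_i-\bx[\hat n_i]\|\le K\theta+\epsilon$. \qed

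\end{document}
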